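## ONE CONVEX POLYNOMIAL CONSTRAINT FOR THE SUPPORT FUNCTION OF A SMOOTH BODY

Claude

*Autonomous unpublished manuscript*

The square root of a positive semidefinite quadratic form has an explicit dual because it is the support function of a set $\{Bw : q(w)\le 1\}$ with $q$ a convex quadratic. We prove that a convex body with $C^\infty$ boundary has this form, with $q$ a convex polynomial, exactly when some nonzero polynomial is nonpositive on the body and nonnegative outside it. Nothing is assumed about curvature. If $w$ is confined to a box and $q$ need only be convex there, every semialgebraic convex body with $C^\infty$ boundary occurs. Both statements fail for every finite order of smoothness. The bodies containing the origin in their interior for which $q$ can be given a positive definite Hessian form a class closed under polarity.

### 1. INTRODUCTION

In the symmetric dual pairs of Mond and Schechter [9], a support function $s(x\,|\,C)=\max\{x^Tz : z\in C\}$ in the objective of one problem appears in the other as the requirement that a variable lie in $C$. Their model is $\sqrt{x^TBx}$, for which $C=\{Bw : w^TBw\le1\}$, so that the requirement is a single smooth convex inequality. They remark on how seldom a subdifferential can be exhibited so explicitly.

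We ask how far this feature of the square root extends. That is, we ask which sets can be written as

$$C=\{Bw : q(w)\le 1\},\qquad q \text{ a convex polynomial on } \mathbb R^N, \tag{1}$$

or as

$$C=\{Bw : w\in K,\ q(w)\le 1\},\qquad q\text{ a polynomial convex on } K. \tag{2}$$

Here $N$ is arbitrary, $B$ is an $n\times N$ matrix and $K$ is a box, that is, a product of compact intervals.

Theorem 2 answers both questions for convex bodies with $C^\infty$ boundary. In particular, if such a body is defined by one polynomial inequality, however far from convex, then it is defined by one convex polynomial inequality in more variables. Theorem 3 characterises the bodies of the form (1) with $\nabla^2q$ positive definite and shows that they share the symmetry of ellipsoids under polarity. The proofs give no bound on $N$ or on the degree of $q$. Projections of smooth bodies need not be smooth [7], and we do not classify the nonsmooth bodies of the form (1).

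The closest earlier results are those of Helton and Nie [6] and Scheiderer [11]. Helton and Nie modify the defining polynomials of a convex set so that they become convex on the set, and deduce a semidefinite representation. Scheiderer obtains a second-order cone representation for smooth semialgebraic bodies. These theorems require positive curvature, and neither produces a polynomial convex on the whole space. For approximate descriptions by convex polynomials see [1].

Our construction borrows several ideas. The algebraic model of the boundary is that of Artin and Mazur [2], also used in [11]. Approximation of a smooth defining function by a polynomial is used in [6], and the smoothing step follows Ghomi [5]. The descending chain of sets with which we treat points of zero curvature is modelled on arguments of Kohn [8] and Diederich and Fornæss [4] in complex analysis.

Throughout, $n\ge2$. A *body* is a compact convex set in $\mathbb R^n$ with interior points, and it is *smooth* if its boundary $M$ is a $C^\infty$ hypersurface. When $0$ is an interior point, $\gamma$ denotes the gauge of $C$, and $C^\circ=\{x : s(x\,|\,C)\le1\}$ is the polar. A smooth body is *positively curved* if $\nabla^2(\gamma^2)$ is positive definite away from $0$. Its polar is then also smooth and positively curved [14]. The letter $c$ denotes positive constants which may change from one occurrence to the next.

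We use the standard facts on semialgebraic sets (dimension, selections, Puiseux expansions) in [3]. In particular, a $C^\infty$ semialgebraic hypersurface is analytic. We also need the following three results. A polynomial matrix is called a *sum of squares* if it equals $S^TS$ for a polynomial matrix $S$.

1. (Łojasiewicz, see [3].) If $a$ and $b$ are continuous semialgebraic functions on a compact set and $a$ vanishes wherever $b$ does, then $|b|\ge c|a|^\ell$ for some positive integer $\ell$.
2. (Schmüdgen [13].) A polynomial positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.
3. (Scherer and Hol [12].) A symmetric polynomial matrix which is positive definite on the ball $|w|^2\le\beta$ equals $S_0+(\beta-|w|^2)S_1$, where $S_0$ and $S_1$ are sums of squares.

### 2. A NECESSARY CONDITION

The following sign condition governs the form (1).

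**Hypothesis (S)** There is a nonzero polynomial $P$ on $\mathbb R^n$ with $P\le0$ on $C$ and $P\ge0$ outside $C$.

A body satisfying (S) is the closure of $\{P<0\}$, so it is semialgebraic.

**THEOREM 1.** *Every body of the form (1), smooth or not, satisfies (S).*

**PROOF:** Suppose $q$ is affine on a segment with direction $d$. Then it is affine on the whole line, and hence on every parallel line with the same slope [10, Theorem 8.8]. We may take the slope to be nonpositive. Since $C$ is bounded, $Bd=0$. A negative slope would put the whole range of $B$ in $C$, so the slope is zero and the direction $d$ can be factored out.

We may therefore assume that $q$ is strictly convex. It then tends to $+\infty$ along every ray, so its level sets are compact. As $B$ is surjective, we can choose coordinates $w=(x,y)$ with $Bw=x$. Then

$$C=\{x : Q(x)\le1\},\qquad Q(x)=\min_y q(x,y), \tag{3}$$

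and $Q$ is strictly convex. The minimiser $y(x)$ is the only real solution of $\nabla_yq(x,y)=0$. It is semialgebraic, hence analytic on some open ball.

Let $W$ be the complex Zariski closure of the graph of $y(x)$ over this ball. It is irreducible, has dimension $n$ and is defined over $\mathbb R$, and $\nabla_yq=0$ on it. For $x$ outside a proper algebraic set, the fibre $W_x$ has a fixed number $e$ of points, and

$$R(x)=\prod_{w\in W_x}\bigl(q(w)-1\bigr)$$

is a rational function with real coefficients. It is not identically zero, because $Q$ is not constant on the ball.

For real $x$, the nonreal points of $W_x$ occur in conjugate pairs, and the only possible real point is $(x,y(x))$. This point is present over the ball, so $e$ is odd. It is therefore present for all real $x$ outside a proper algebraic set. Conjugate pairs contribute nonnegative factors to $R$, so $R(Q-1)\ge0$ on a dense subset of $\mathbb R^n$. Multiplying $R$ by the square of its denominator gives the required $P$. □

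If $C$ is smooth and semialgebraic, then $M$ is a connected analytic manifold. Its complex Zariski closure $X$ is therefore the zero set of an irreducible real polynomial $P_C$.

**LEMMA 1.** *A smooth semialgebraic body satisfies (S) if and only if every nonsingular real point of $X$ lies in $M$.*

**PROOF:** Given $P$ as in (S), write $P=P_C^eP'$ with $P'$ not divisible by $P_C$. Among the nonsingular real points of $X$, those with $P'\neq0$ are dense. Taking one in $M$ shows that $e$ is odd. Hence $P$ changes sign at all of them, so they all lie in the closed set $M$.

Conversely, suppose that the real zeros of $P_C$ off $M$ are singular. They form a set of dimension at most $n-2$, which disconnects neither the interior nor the exterior of $C$. So $P_C$ does not change sign in either region. It does change sign at the nonsingular points of $X$ in $M$, and therefore $P_C$ or $-P_C$ satisfies (S). □

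### 3. THE CONSTRUCTION OF A CONVEX POLYNOMIAL

In Lemmas 2 to 5, $C$ is a smooth semialgebraic body with $0$ in its interior. Then $\gamma$ is analytic away from $0$. It follows that $M$ contains no segment, since $\gamma$ would otherwise equal $1$ on a whole line. We write $w=(x,y)\in\mathbb R^n\times\mathbb R^m$.

**LEMMA 2.** *There are an analytic semialgebraic map $\sigma:M\to\mathbb R^m$ with graph $V$, a polynomial map $h$ vanishing on $V$, and a polynomial matrix $L$, such that*

$$L(w)D(w)=I\ \text{ on } V,\qquad\text{where } D(w)=\bigl[\,h_x(w)x,\ \ h_y(w)\,\bigr]. \tag{4}$$

*They can be chosen so that $h$ has no other zeros in some box containing $V$. If (S) holds, they can be chosen so that $h$ has no other real zeros at all and has $|w|^2-\alpha$ as a component, for some $\alpha>0$.*

**PROOF:** Embed the normalisation $\tilde X$ of $X$ in $\mathbb C^{n+m}$, over $\mathbb R$, so that the map to $X$ is the projection. Let the components of $h$ be real generators of its ideal.

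At $x\in M$ the complexification of $M$ is a nonsingular branch of $X$. Exactly one point $(x,\sigma(x))$ of $\tilde X$ corresponds to this branch. That point is real, and near it $\tilde X$ projects isomorphically onto the branch. Thus $\sigma$ is analytic, and at each point of $V$ the kernel of the Jacobian of $h$ is the tangent space of $V$. Since the vector $x$ is not tangent to $M$ at $x$, the $m+1$ columns of $D$ are independent on $V$.

Put $r=\det(D^TD)$, and adjoin a coordinate $y_0$ together with the equation $y_0r-1=0$. On $V$ the old matrix $D$ now has the polynomial left inverse $y_0\operatorname{adj}(D^TD)D^T$. The new matrix is block triangular with diagonal blocks $D$ and $r$, so (4) holds.

For the same reason, (4) survives when we adjoin a coordinate equal to a polynomial in the others. It also survives when we adjoin an equation valid on $V$. By (4) and the implicit function theorem, $V$ is open in the real zero set of $h$. It is thus a connected component of that set, and so is semialgebraic.

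Take any box containing $V$. The other zeros of $h$ in it form a compact set $V'$ disjoint from $V$. Choose a polynomial $p$ with $|p|<1$ on $V$ and $p>1$ on $V'$. Adjoining $p$ as a coordinate with range $[-1,1]$ gives the required box.

Now suppose (S) holds, and omit the last step. A real zero of $h$ corresponds to a real point of $\tilde X$ with $r\ne0$, and such a point is nonsingular. It is therefore a limit of real points lying over nonsingular points of $X$. These lie over $M$ by Lemma 1, and they belong to $V$ because normalisation is one to one there. So the real zero set is $V$.

Finally choose $\alpha>\max_V|w|^2$. By Schmüdgen's theorem, $\alpha-|w|^2=\sum p_i^2$ on $V$. Adjoining the $p_i$ as coordinates places $V$ on a sphere, whose equation we add to $h$. □

Put $t=|h|^2$. By (4), $t^{1/2}$ is comparable near $V$ to the distance from $V$. For $x\ne0$ let

$$\pi(x)=\bigl(x/\gamma(x),\ \sigma(x/\gamma(x))\bigr)\in V.$$

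**LEMMA 3.** *Let $g$ be a polynomial and $\nu$ a positive integer. Each of $\gamma(x)^2$ and $g(\pi(x))$ agrees near $V$ with a polynomial in $w$, up to an error $O(t^\nu)$.*

**PROOF:** For $z=(\lambda,\eta)\in\mathbb R\times\mathbb R^m$ put $\Phi(w,z)=h(\lambda x,\eta)$. Then $\Phi(w,z^*)=0$, where

$$z^*=(\lambda^*,\eta^*)=\bigl(1/\gamma(x),\ \sigma(x/\gamma(x))\bigr).$$

Define polynomial maps of $w$ by $z_0=(1,y)$ and $z_{i+1}=z_i-L(w)\Phi(w,z_i)$. We have $z_0-z^*=O(t^{1/2})$, $\Phi_z(w,z_0)=D(w)$ and $LD=I+O(t^{1/2})$. Hence, inductively,

$$|z_{i+1}-z^*|\le ct^{1/2}|z_i-z^*|.$$

So $z^*$ is approximated by polynomials to every order. The lemma follows, since $\pi=(\lambda^*x,\eta^*)$ and $\gamma=\sum_{i\ge0}(1-\lambda^*)^i$ with $1-\lambda^*=O(t^{1/2})$. □

Next we deal with the directions in which $M$ has no curvature. For $x\neq0$ and $v\in\mathbb R^n$ put $E_0(x,v)=v^T\nabla^2(\gamma^2)(x)\,v\ge0$.

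**LEMMA 4.** *There are $J\ge0$ and finitely many polynomials $g_{ji}$, $1\le j\le J$, with the following property. Put*

$$\omega_j=\sum_i(g_{ji}\circ\pi)^2,\qquad F_j=\sum_i\bigl(v^T\nabla(g_{ji}\circ\pi)\bigr)^2,\qquad E_j=E_{j-1}+F_j .$$

*Then for $v\ne0$ we have $E_J(x,v)>0$, and $E_{j-1}(x,v)=0$ implies $\omega_j(x)=0$. If $C$ is positively curved we may take $J=0$.*

**PROOF:** Given $E_{j-1}$, let $T_j\subset V$ consist of the points $\pi(x)$ such that $E_{j-1}(x,v)=0$ for some $v\ne0$. By homogeneity this condition depends only on $\pi(x)$. If $T_j$ is empty we stop. Otherwise let $Z_j$ be its real Zariski closure, and let the $g_{ji}$ generate the ideal of $Z_j$. It suffices to prove that $\dim T_{j+1}<\dim T_j$.

Suppose not. Then $T_{j+1}$ contains an open piece of the nonsingular part of $Z_j$. On a smaller piece we can select smoothly a vector $v\ne0$ with $E_j(x,v)=0$, where $x\in M$. Since

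$$E_0=2(v^T\nabla\gamma)^2+2\gamma\,v^T(\nabla^2\gamma)v,$$

the vector $v$ is tangent to $M$. Since $F_j=0$, its lift to $V$ is tangent to $Z_j$. This is already impossible if $\dim Z_j=0$.

Otherwise an integral curve of the lifted field projects to a nonconstant arc in $M$ with velocity $v$. The gradient of $\gamma^2$ is constant on this arc, because $E_0=0$ implies $\nabla^2(\gamma^2)v=0$. Distinct points of $M$ then share a supporting hyperplane. So $M$ contains a segment, a contradiction. □

**LEMMA 5.** *There are a polynomial $q_0$ and an integer $\kappa\ge1$ such that $\nabla^2q_0\succeq c\,t^{\kappa-1}I$ near $V$ and*

$$q_0=1,\qquad \nabla q_0=\bigl(\nabla(\gamma^2),\,0\bigr)\qquad\text{on }V. \tag{5}$$

*If $C$ is positively curved we may take $\kappa=1$.*

**PROOF:** By Lemma 4 and Łojasiewicz's inequality there is an integer $\ell$ such that, for $\tfrac12\le\gamma(x)\le2$,

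$$E_{j-1}\ge c\,\omega_j^{\ell/2}|v|^2\quad(1\le j\le J),\qquad E_J\ge c|v|^2. \tag{6}$$

Put $\kappa_J=1$, $\kappa_{j-1}=(2\ell+2)\kappa_j+1$ and $\kappa=\kappa_0$, and define

$$G=\gamma^2+t^\kappa+\sum_{j=1}^J t^{\kappa-\kappa_j}\omega_j .$$

Fix $w$ close to $V$ with $0<t<1$, and a direction $d=(v,v')$. Dots will denote derivatives along $d$. By (4) the columns of $h_y$ are independent, so

$$|d|^2\le c\bigl(|v|^2+|\dot h|^2\bigr). \tag{7}$$

Consequently, for small $t$,

$$\ddot t=2|\dot h|^2+2h^T\ddot h\ \ge\ |\dot h|^2-ct^{1/2}|v|^2 .$$

Since $\omega_j$ is a sum of squares of functions of $x$, we also have

$$\ddot\omega_j\ge F_j-c\,\omega_j^{1/2}|v|^2,\qquad \dot\omega_j^2\le c\,\omega_j|v|^2 .$$

In $\ddot G$ all terms containing $\dot t^2$ are nonnegative. We keep only the one coming from $t^\kappa$, and use it to absorb the mixed terms:

$$2\kappa\,t^{\kappa-\kappa_j-1}|\dot t\,\dot\omega_j|\le \frac{\kappa(\kappa-1)}{J}\,t^{\kappa-2}\dot t^2+c\,t^{\kappa-2\kappa_j}\dot\omega_j^2 .$$

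The $\omega_j$ are bounded and $\kappa_j\ge1$, so these estimates give

$$t^{-\kappa}\ddot G\ \ge\ A+t^{-1}|\dot h|^2-c\Bigl(t^{-1/2}+\sum_j t^{-2\kappa_j}\omega_j^{1/2}\Bigr)|v|^2, \tag{8}$$

where $A=t^{-\kappa}E_0+\sum_jt^{-\kappa_j}F_j$.

The $\kappa_j$ decrease, so $A\ge t^{-\kappa_j}E_j$ for $0\le j\le J$. In particular $A\ge ct^{-1}|v|^2$ by (6). We claim that

$$t^{-2\kappa_j}\omega_j^{1/2}|v|^2\le c\,tA .$$

If $\omega_j^{1/2}\le t^{2\kappa_j}$, this follows from the bound just obtained. If $\omega_j^{1/2}>t^{2\kappa_j}$, then (6) gives

$$A\ge t^{-\kappa_{j-1}}E_{j-1}\ge c\,t^{2\ell\kappa_j-\kappa_{j-1}}|v|^2=c\,t^{-2\kappa_j-1}|v|^2,$$

and the claim follows again.

The negative term in (8) is therefore at most $ct^{1/2}A$ in absolute value. For small $t$, (7) and (8) yield $\ddot G\ge ct^{\kappa-1}|d|^2$. This holds on $V$ too, by continuity.

The function $G$ satisfies (5). Using Lemma 3, replace $\gamma^2$ and the $\omega_j$ by polynomials with errors $O(t^{\kappa+1})$. The resulting change in $G$ is analytic and vanishes to order $2\kappa+2$ on $V$. It preserves (5) and alters the Hessian by only $O(t^\kappa)$. This gives $q_0$. □

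**THEOREM 2.** (Representation) *Let $C$ be a smooth body.*

(i) *$C$ has the form (1) if and only if it satisfies (S).*

(ii) *$C$ has the form (2) if and only if it is semialgebraic.*

*If $C$ is also positively curved, then $\nabla^2q$ can be taken positive definite, everywhere in case (i) and on $K$ in case (ii).*

**PROOF:** Necessity follows from Theorem 1 and the Tarski-Seidenberg theorem. For sufficiency we shall take $B(x,y)=x$, so we may translate $C$ and assume that $0$ is interior. Let $q_0$ be as in Lemma 5.

We first extend $q_0$ from a neighbourhood of $V$ to a smooth convex function. Put

$$\Delta(w,\bar w)=q_0(w)-q_0(\bar w)-\nabla q_0(\bar w)^T(w-\bar w).$$

By (5) and the absence of segments in $M$, $\Delta$ is positive for distinct points of $V$. Choose $\delta$ so that, within distance $2\delta$ of $V$, the estimate of Lemma 5 holds and $t$ vanishes only on $V$.

Let $U$ be a small compact neighbourhood of $V$. For points of $U$ at distance at most $\delta$ from each other, $\Delta\ge0$ by convexity along the segment. For the remaining pairs, $\Delta>0$ by compactness, provided $U$ is small enough. Hence the convex function

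$$F(w)=\max_{\bar w\in U}\bigl[q_0(\bar w)+\nabla q_0(\bar w)^T(w-\bar w)\bigr]$$

equals $q_0$ on $U$.

Let $F_\varepsilon$ be the sum of $\varepsilon|w|^2$ and a mollification of $F$ at scale $\varepsilon$. Take a smooth function $\theta$, equal to $1$ near $V$ and supported in the interior of $U$, and put

$$G_1=\theta q_0+(1-\theta)F_\varepsilon .$$

On the support of $\theta$ we have $F_\varepsilon\to q_0$ in $C^2$. On the part of that support where $\theta\ne1$, the matrix $\nabla^2q_0$ is uniformly positive definite. So for small $\varepsilon$ the function $G_1$ has positive definite Hessian off $V$, and it equals $q_0$ near $V$.

We now return to polynomials. Let $K\supset V$ be a box or a ball in which $h$ vanishes only on $V$. Then $\nabla^2G_1\succeq ct^{\kappa-1}I$ on $K$. The function $\chi=(G_1-q_0)/t^{\kappa+1}$, taken to be $0$ on $V$, is smooth near $K$. Choose a polynomial $p$ within $\varepsilon'$ of $\chi$ in $C^2(K)$, and put $q_1=q_0+t^{\kappa+1}p$. Since $|\nabla t|\le ct^{1/2}$, the Hessian of $q_1-G_1$ is $O(\varepsilon't^\kappa)$ on $K$. For small $\varepsilon'$, therefore, $q_1$ satisfies (5) and

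$$\nabla^2q_1\succeq c\,t^{\kappa-1}I\quad\text{on }K. \tag{9}$$

The convex set $\{w\in K : q_1(w)\le1\}$ contains $V$, so its projection contains $C$. Conversely, if $(x,y)$ is in this set, then convexity and (5) give

$$\nabla(\gamma^2)(\bar x)^T(x-\bar x)\le0\qquad\text{for all }\bar x\in M,$$

so $x\in C$. With the box of Lemma 2, this proves (ii).

Now assume (S), and let $K$ be the ball $|w|^2\le4\alpha$. Put $\rho=(|w|^2-\alpha)/(2\alpha)$ and $q=q_1+\rho^{2l}$. Then $q$ satisfies (5), and

$$\nabla^2(\rho^{2l})=\frac{2l}{\alpha}\rho^{2l-1}I+2l(2l-1)\rho^{2l-2}\,\nabla\rho\,\nabla\rho^T. \tag{10}$$

Take $l$ large and consider three regions.

- Where $|w|^2\le\alpha$, we have $|\rho|\le\frac12$ and $\rho^2\le ct$. So (10) is bounded below by $-c\,l\,4^{-l}t^\kappa I$, which is absorbed by (9).
- Where $\alpha\le|w|^2\le4\alpha$, the matrix (10) is positive semidefinite and (9) applies.
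- Where $|w|^2\ge4\alpha$, we have $\rho\ge\frac32$, and the first term of (10) exceeds the norm of the fixed polynomial matrix $\nabla^2q_1$.

Thus $q$ is convex on $\mathbb R^{n+m}$, and the argument used for (ii) shows that $\{q\le1\}$ projects onto $C$. The last assertion of the theorem is the case $\kappa=1$. □

**COROLLARY 1.** *Suppose $P$ is a polynomial, $\{P\le0\}$ is a body, and $\nabla P\ne0$ on its boundary. Then this body has the form (1). This applies in particular when $P$ is pseudoconvex, takes a negative value, and has $\{P\le0\}$ bounded.*

To show that smoothness cannot be relaxed to any finite order we use the following obstruction.

**LEMMA 6.** *Let $C\subset\mathbb R^2$ be a body of the form (1) or (2), and suppose $f(u)=\min\{x_2 : (u,x_2)\in C\}$ is defined for small $u\ge0$. If the Puiseux series of $f$ has terms with noninteger exponents, the first of them has a negative coefficient.*

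**PROOF:** In case (1) put $K=\mathbb R^N$. Choose a semialgebraic curve $w(u)\in K$ with $q(w(u))\le1$ and $Bw(u)=(u,f(u))$. Split its Puiseux series as $w_0+w_1$, where $w_0$ contains the terms with integer exponents. Then $Bw_1=(0,f_1)$, where $f_1$ is the noninteger part of $f$. Suppose $f_1>0$ for small $u>0$, and put

$$\psi_u(\tau)=q(w-\tau w_1)-1 .$$

Fix $\varepsilon>0$. For small $u$ and $0\le\tau\le1-\varepsilon$, the point $w-\tau w_1$ lies in $K$. Indeed, in each nonzero slack of the box the leading term is either unchanged or multiplied by $1-\tau$. For $\tau>0$ the image of this point lies below $C$. Hence $\psi_u$ is convex on $[0,1-\varepsilon]$ and positive on $(0,1-\varepsilon]$, and so $\psi_u(0)=0$.

Let $u^\nu\psi(\tau)$ be the leading term of $\psi_u(\tau)$ as a series in $u$. The nonzero polynomial $\psi$ is convex and nonnegative on $[0,1]$ and vanishes at $0$. Therefore $\psi(1)>0$ and $\psi'(1)>0$. But $\psi_u(1)=q(w_0)-1$ has only integer exponents, while $\psi_u'(1)=-\nabla q(w_0)^Tw_1$ has none. They cannot both have leading exponent $\nu$. □

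EXAMPLE. For $j\ge1$ let

$$C=\bigl\{x : (|x|^2-1)^3+x_1^{6j+2}\le0\bigr\}=\bigl\{x : |x|^2+|x_1|^{2j+2/3}\le1\bigr\}.$$

This body satisfies (S), and its boundary is $C^{2j}$ with positive curvature. For $n=2$ the first noninteger term of $f$ is $\frac12u^{2j+2/3}$, so $C$ has neither the form (1) nor the form (2). The same is true for $n>2$, by projection onto the first two coordinates.

### 4. A CLASS CLOSED UNDER POLARITY

The support function of $C$ is the gauge of $C^\circ$. A symmetric description therefore calls for the form (1) for both bodies.

**THEOREM 3.** (Symmetry) *For a body $C$ with $0$ in its interior, the following are equivalent.*

(a) *$C$ has the form (1) with $\nabla^2q$ positive definite everywhere.*

(b) *$C$ is smooth, is positively curved and satisfies (S).*

(c) *$C^\circ$ has the form (1) with $\nabla^2q$ positive definite everywhere.*

*In (a) and (c) one may also require that $\nabla^2q$ be a sum of squares.*

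**PROOF:** Assume (a). By the implicit function theorem the function $Q$ in (3) is analytic. Its Hessian is a Schur complement of $\nabla^2q$, so it is positive definite. Also $\min Q<1$, so $\nabla Q\ne0$ on $M$. With Theorem 1 this gives (b). Theorem 2 shows that (b) implies (a).

Since $C^{\circ\circ}=C$, the equivalence follows once we show that (b) passes to $C^\circ$. Only (S) is in question. Let $M^\circ$ be the boundary of $C^\circ$ and $X^\circ$ its Zariski closure, and consider the real rational maps

$$\Gamma(x)=\frac{\nabla P_C(x)}{x^T\nabla P_C(x)},\qquad \Gamma^\circ(\xi)=\frac{\nabla P_{C^\circ}(\xi)}{\xi^T\nabla P_{C^\circ}(\xi)} .$$

On dense open subsets of $M$ and $M^\circ$ they are the gradients of the two gauges, which are mutually inverse diffeomorphisms between $M$ and $M^\circ$. So they are inverse birational maps between $X$ and $X^\circ$.

Let $\xi$ be a real point of $X^\circ$ outside a suitable proper subvariety. Then $\Gamma^\circ(\xi)$ is a nonsingular real point of $X$, and it lies in $M$ by Lemma 1. Hence $\xi=\Gamma(\Gamma^\circ(\xi))\in M^\circ$. By density, every nonsingular real point of $X^\circ$ lies in $M^\circ$, and Lemma 1 gives (S) for $C^\circ$.

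For the last assertion we return to the proof of Theorem 2, with $\kappa=1$, and write $u=|w|^2$. By (9) and the theorem of Scherer and Hol,

$$\nabla^2q_1=\delta I+S_0+(4\alpha-u)S_1$$

with $\delta>0$ and $S_0,S_1$ sums of squares. Bounding a Gram matrix of $S_1$ by a multiple of the identity gives a polynomial $b=c(1+u)^e$ such that $bI-S_1$ is a sum of squares.

Put $a=4\alpha(u/4\alpha)^j$ with $j\ge1$. Both $a$ and $4\alpha-u+a$ are nonnegative for $u\ge0$, and any such polynomial in $u$ is a sum of squares in $w$. Now

$$(4\alpha-u)S_1=(4\alpha-u+a)S_1+a(bI-S_1)-abI .$$

In view of (10), it suffices to arrange that

$$\delta+\frac{2l}{\alpha}\rho^{2l-1}-ab\ge0\qquad\text{for }u\ge0 .$$

First choose $j$ so that $ab\le\delta/2$ for $u\le7\alpha/2$. Then choose $l$ so large that the middle term is at least $-\delta/2$ everywhere and exceeds $ab$ for $u\ge7\alpha/2$, where $\rho\ge5/4$. □

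In the plane, symmetry alone forces the regularity in (b).

**THEOREM 4.** *Let $C\subset\mathbb R^2$ be any body with $0$ in its interior. Then $C$ and $C^\circ$ both have the form (1) if and only if $C$ is smooth, is positively curved and satisfies (S).*

**PROOF:** Sufficiency is contained in Theorem 3, and the necessity of (S) is Theorem 1. By (3), a body of the form (1) is strictly convex and is the projection of a smooth body. It therefore contains a disc touching any given boundary point.

Choose linear coordinates in which a given boundary point of $C$ is $(0,-1)$, with horizontal tangent. Near it the boundary is $x_2=-1+f(x_1)$. The boundary of $C^\circ$ near $(0,-1)$ consists of the points

$$\frac{(p,-1)}{1+f^*(p)},$$

where $f^*$ is the conjugate of $f$. The two discs give $f(u)=O(u^2)$ and $f^*(p)=O(p^2)$. So the Puiseux series of $f$ for $u\ge0$ begins with $au^2$, where $a>0$.

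Suppose this series has a first noninteger term $bu^\beta$. Then the first noninteger term of $f^*$ is $-b(p/2a)^\beta$. The boundary of $C^\circ$, written as a graph, has a first noninteger term with the same coefficient. Lemma 6 gives both $b<0$ and $-b<0$, which is impossible. Hence $f$ is a convergent power series for $u\ge0$.

Let $P$ be as in (S). The irreducible factor of $P$ which vanishes on this arc has odd multiplicity. It also vanishes on the analytic continuation of the arc to $u<0$. So $P$ changes sign across the continuation, which must therefore lie in $M$. Thus $M$ is analytic, with positive curvature, at the given point. □

### 5. SPECIAL CASES

For a body of the form (1), the Kuhn-Tucker conditions give the subdifferential of the support function at any $x\ne0$:

$$\partial s(x\,|\,C)=\{Bw : q(w)=1,\ \nabla q(w)=\lambda B^Tx\text{ for some }\lambda>0\}.$$

Let $C_1$ and $C_2$ satisfy the conditions of Theorem 3, and write

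$$C_i=\{B_iw : q_i(w)\le1\},\qquad C_i^\circ=\{A_i\zeta : p_i(\zeta)\le1\}$$

with convex polynomials $q_i$ and $p_i$. Then $s(x\,|\,C_i)$ is the least $\tau\ge0$ such that $x=\tau A_i\zeta$ for some $\zeta$ with $p_i(\zeta)\le1$. The Wolfe type pair of [9], with kernel $k$, becomes the following.

**Problem (P)**

$$\begin{aligned}\text{minimise }\ &k(x,y)+\tau-y^T\nabla_2k(x,y)\\ &\nabla_2k(x,y)-B_2z\le0,\qquad q_2(z)\le1\\ &x=\tau A_1\zeta,\qquad p_1(\zeta)\le1\\ &x\ge0,\quad \tau\ge0.\end{aligned}$$

**Problem (D)**

$$\begin{aligned}\text{maximise }\ &k(u,v)-\tau'-u^T\nabla_1k(u,v)\\ &\nabla_1k(u,v)+B_1w\ge0,\qquad q_1(w)\le1\\ &v=\tau'A_2\zeta',\qquad p_2(\zeta')\le1\\ &v\ge0,\quad \tau'\ge0.\end{aligned}$$

Apart from $k$ and its gradients, only polynomials appear. These are exact reformulations, so the duality theorems of [9] apply to them under the hypotheses stated there. The Mond-Weir pair is rewritten in the same way.

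Auxiliary variables cannot be avoided in Theorem 2. Consider the plane body

$$x_1^4+x_1^2x_2^2+x_2^4\le x_1(x_1^2+x_2^2)$$

of [11, Examples 2.5]. It is smooth, has a point of zero curvature and satisfies (S), so it has the form (1). Its irreducible polynomial $P_C$ is singular at the boundary point $0$. If the body were $\{q\le1\}$ for a convex polynomial $q$ in two variables, then $P_C$ would divide $q-1$. Then $0$ would minimise $q$, and $q$ would be constant on the body, which is impossible.

Finally, the forms (1) and (2) differ even for a sum of two square roots. Let

$$s(x\,|\,C)=\sqrt{Q_1(x)}+\sqrt{Q_2(x)},$$

where $Q_1$ and $Q_2$ are positive definite quadratic forms which are not proportional. Then $C$ is smooth, positively curved and semialgebraic, so it has the form (2). None of $Q_1$, $Q_2$ and $Q_1Q_2$ is a square, so the product $\prod\bigl(1\pm\sqrt{Q_1}\pm\sqrt{Q_2}\bigr)$ is irreducible and is the polynomial $P_{C^\circ}$. It has nonsingular real zeros where $|\sqrt{Q_1}-\sqrt{Q_2}|=1$, off the boundary of $C^\circ$. By Lemma 1 and Theorem 3, $C$ does not satisfy (S), and so it does not have the form (1).
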